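# Optimal execution in a hump-shaped limit order book: a market impact bound and an aperiodic example

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a buyer who uses market orders in the fluid queueing model of Maglaras, Moallemi and Zheng, modified so that limit orders arrive at rates that depend on their distance from the best ask. For every bounded arrival profile, we prove a lower bound on price impact in terms of the concave envelope of cumulative depth. Over long horizons, combinations of two periodic sweep patterns approach a fraction at least $1-1/e$ of the volume that this bound permits, and the constant is sharp. We then construct a hump-shaped profile, arbitrarily close to a flat one, for which optimal execution is aperiodic. At uncountably many speeds of the price, long-run volume is maximized by a Sturmian sequence of sweeps and by no periodic schedule. For large orders and sufficiently long horizons, policies made of a bounded number of periodic pieces of bounded period exceed the minimum impact cost by a constant factor.

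## 1. Introduction

A trader who buys through a limit order book draws on a supply that renews itself. Sell orders arrive, wait in queues, and are canceled if they are not reached in time. The trader also decides where this supply will appear, because sellers quote relative to the current price and her purchases move that price.

Maglaras, Moallemi and Zheng (2015), henceforth MMZ, solve an execution problem in a fluid model where arrival rates are attached to fixed price levels. Their market order policy takes the displayed quantity at the best ask, absorbs the net inflow at that price until the deadline, and finishes with a single "cleanup" block. When all deeper queues have the same size $\bar Q$, buying $C$ shares in time $T$ with market orders moves the price by

$$
\left\lceil (C-Q_0-\kappa T)^+/\bar Q\right\rceil \tag{1}
$$

ticks. Here $Q_0$ is the initial best-ask queue and $\kappa$ is its net inflow. This expression supplies the market order term in their impact model. In their footnote 3, MMZ mention rates that depend on the distance from the best quotes, and leave that case aside.

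We ask how much of their solution can be extended to that case. We keep their fluid dynamics and permanent price moves, and consider market orders only. The impact formula extends up to a sharp constant, but the simple form of the policy does not. Our contributions are the following.

(a) We extend (1) to a lower bound on impact that holds for every bounded arrival profile and every policy. In the long run, the corresponding bound on volume is attainable within a factor $1-1/e$, and no better factor holds for all profiles (Theorem 1). Increasing and decreasing profiles both admit simple solutions (Proposition 1).

(b) We construct a profile that rises once and then falls, and is as close to flat as desired. For an integer $m$ and each $s\in[0,1]$, there is a price speed at which long-run volume is maximized by sweeps of sizes
$$m+\lfloor js\rfloor-\lfloor (j-1)s\rfloor,\qquad j=1,2,\dots$$
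For irrational $s$ this is a Sturmian sequence, and no periodic schedule does as well (Theorem 2).

(c) For the same book, we solve the finite-horizon cost problem to leading order, when the cleanup quantity is large and the horizon is at least proportional to it. Every asymptotically optimal policy passes through a continuum of average sweep sizes within a single execution. Hence no bounded number of periodic pieces of bounded period is asymptotically optimal (Theorem 3).

**Literature review.** Arrival rates indexed by distance from the quotes appear in Cont et al. (2010). Gao and Deng (2016) derive a fluid limit for such a book, without a controlling trader. Average depth is observed to peak away from the best quote (Bouchaud et al., 2002). In our fluid model, equilibrium depth behind the quote is proportional to the arrival rate, so that shape corresponds to a hump in the arrival profile.

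The closest structural results concern resilient order books. Obizhaeva and Wang (2013) and Alfonsi et al. (2010) obtain two block trades joined by steady trading. Predoiu et al. (2011) allow an arbitrary book shape and show that three blocks, with constant-rate trading between them, suffice. These models summarize the book by a single state variable. Our example shows that no comparable theorem holds when individual queues refill relative to the moving ask.

Curato et al. (2017) find numerically that bursts of trading are favored under nonlinear transient impact. Belyakov and Platov (2026) study existence and necessary conditions when the book obeys a transport equation. We know of no earlier proof that optimal execution in a time-homogeneous book must be aperiodic.

Sturmian optimizers are well known elsewhere: in lattice models (Hubbard, 1978; Aubry and Le Daeron, 1983), in routing to queues (Hajek, 1985; Altman et al., 2000), and in matrix products (Bousch and Mairesse, 2002). Guilmant et al. (2026) find aperiodic optimal strategies in solvency games. Our Lemma 3 follows Hajek's convexity argument. Our objective does not have the required convexity to begin with, and the main work is to show that it emerges once sweeps have formed and waiting times have been optimized out. That step uses matrix bounds in the style of Jaffard (1990).

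Section 2 describes the book and Section 3 the execution problem. Section 4 gives the impact bound, and Section 5 the example. Proofs are collected in the Appendix.

## 2. The Limit Order Book

**Prices and queues.** Levels $i=0,1,2,\dots$ count ticks above the initial best ask. The sell queue at level $i$ is $Q_i(t)$, and the best ask is $a_t$. As in MMZ, the ask rises when the trader empties its queue. The bid follows it, and the ask does not come back down.

**Order flow.** Sell limit orders arrive $k$ ticks above the ask at rate $\lambda_k$. Each resting share is canceled at rate $\gamma>0$. Other participants buy at the ask at rate $\mu$. Apart from the trader's purchases,

$$
\dot Q_i(t)=\lambda_{i-a_t}-\mu\,\mathbf 1\{i=a_t\}-\gamma Q_i(t),\qquad i\ge a_t. \tag{2}
$$

The following assumptions are in force throughout.

**Assumption 1** (Rates). *The profile $(\lambda_k)_{k\ge0}$ is nonnegative and bounded, and $\kappa:=\lambda_0-\mu>0$.*

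**Assumption 2** (Initial Conditions). *$Q_0(0^-)=Q_0>0$, and $Q_i(0^-)=\lambda_i/\gamma$ for $i\ge1$.*

The cumulative equilibrium depth behind the ask is

$$
D(k):=(\lambda_1+\dots+\lambda_k)/\gamma,\qquad D(0)=0.
$$

A flat profile gives the model that underlies (1).

## 3. The Optimal Execution Problem

**Holding times.** Let $g_i\ge0$ be the time that the ask spends at level $i$. For $i\ge1$, put $z_i:=e^{-\gamma g_i}$ and $x_i:=1-z_i$. By (2), the queue at level $i\ge1$ at the moment it becomes the best ask is

$$
q_i=\frac1\gamma\Big(\lambda_i\,z_1\cdots z_{i-1}+\sum_{j=1}^{i-1}\lambda_{i-j}\,x_j\,z_{j+1}\cdots z_{i-1}\Big). \tag{3}
$$

Set $q_0:=Q_0$. The trader can buy at most $q_i+\kappa g_i$ shares at level $i$. She approaches this amount by keeping an arbitrarily small residual queue there, and we neglect the residual, as MMZ do after their Lemma 2.

**Objective function.** A *policy* consists of a final level $n$, holding times $g_i$ and purchases $C_i$. The problem is

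$$
\text{minimize }\sum_{i=0}^n i\,C_i\quad\text{subject to}\quad \sum_{i=0}^n C_i=C,\quad \sum_{i=0}^n g_i\le T,\quad 0\le C_i\le q_i+\kappa g_i. \tag{4}
$$

The objective is the impact cost, in ticks. For given holding times it is best to fill levels from the bottom, so price priority need not be imposed separately.

**Schedules.** We call $g=(g_1,\dots,g_n)$ a *schedule* of length $n$. Its duration is $|g|:=\sum_{i\ge1}g_i$, and its yield is $Y(g):=\sum_{i=1}^nq_i$. A positive entry is a *pause*. The move between successive pauses is a *sweep*, and its size is the number of ticks that it covers.

**Definition 1** (Complexity). *A schedule has complexity at most $K$ if it is a concatenation of at most $K$ pieces, each periodic with period at most $K$. The holding times and the lengths of the pieces are unrestricted.*

The MMZ policy has schedule $(0,\dots,0)$, of complexity one.

**Definition 2** (Efficiency). *A sequence of schedules has speed $v\in(0,\infty)$ if $n\to\infty$ and $n/|g|\to v$. Let $R(v)$ be the supremum of $\limsup Y(g)/|g|$ over such sequences. A sequence of speed $v$ is efficient if $Y(g)/|g|\to R(v)$.*

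Thus $\kappa+R(v)$ is the highest rate at which one can buy while moving the price $v$ ticks per unit time.

Although the model is deterministic, the yield has a useful probabilistic form.

**Lemma 1** (Yield). *Mark levels $0$ and $n$, and mark each level $0<j<n$ independently with probability $x_j$. Let $d_1,\dots,d_M$ be the distances between successive marks. Then $Y(g)=\mathbb E\sum_{r=1}^MD(d_r)$.*

## 4. A Lower Bound on Market Impact

We first identify two cases in which simple policies are optimal.

**Proposition 1** (Simple Profiles).

*(i) If $D$ is superadditive, in particular if $\lambda_1\le\lambda_2\le\cdots$, then the MMZ policy solves every feasible instance of (4) and minimizes the final level. If $D$ is not superadditive, then for every $T>0$ some order can be completed by a level at which the MMZ policy has not yet finished.*

*(ii) If $\lambda_1\ge\lambda_2\ge\cdots$, then the steady schedules $g_i=1/v$ are efficient, and*
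$$
R(v)=\frac v\gamma\Big(\lambda_1-\sum_{k\ge1}(\lambda_k-\lambda_{k+1})e^{-\gamma k/v}\Big).
$$

For a general profile, let $\hat D$ be the least concave majorant of $D$ on $[0,\infty)$.

**Theorem 1** (Impact Bound).

*(i) Every policy that buys $C$ shares within time $T$ and ends at level $n$ satisfies*
$$
C-Q_0-\kappa T\le(1+\gamma T)\,\hat D\Big(\frac n{1+\gamma T}\Big). \tag{5}
$$

*(ii) For every $v>0$,*
$$
(1-1/e)\,\gamma\hat D(v/\gamma)\le R(v)\le\gamma\hat D(v/\gamma).
$$
*The lower bound is approached by schedules that use two sweep sizes and one pause length.*

*(iii) Neither constant in (ii) can be improved.*

For a flat profile, $\hat D(u)=\bar Qu$ and (5) reduces to (1). In general, the book renews about $1+\gamma T$ times during the execution, and the bound lets the trader divide her price move among those renewals.

Both simple policies of Proposition 1 can be arbitrarily poor once there is a hump. Suppose that all arrivals behind the ask occur at one distance $d\ge2$, at rate $\gamma$. A single cleanup yields at most one share, however long the horizon. At speed $v$, the steady schedule and equally spaced sweeps of size $d$ yield, per unit time,

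$$
v(1-e^{-\gamma/v})e^{-\gamma(d-1)/v}\qquad\text{and}\qquad \frac vd\,(1-e^{-\gamma d/v}),
$$

respectively. The ratio of the first to the second tends to zero as $v\to0$.

## 5. The Optimal Execution Policy in a Hump-Shaped Book

Theorem 1 shows that periodic sweeps are approximately optimal. We now show that this cannot be strengthened to exact optimality.

### 5.1. The Book

Choose the unit of time so that $\gamma=1$. Fix a sufficiently large $b$, a sufficiently small $\varepsilon>0$, and an integer $m\ge e^{5b}/\varepsilon$. Let $\psi(t):=t^{-2}e^{-bt}$, and define

$$
J(k):=\begin{cases}m,&k=0,\\ m+1,&0<k<m,\\ \tfrac23(m+1-k)^++\tfrac{125}{m}(2m+1-k)^++\varepsilon m\,\psi(k/m),&k\ge m.\end{cases}
$$

For any $0<\beta<\bar\lambda$, set

$$
\lambda_k:=\bar\lambda+\beta\big(J(k-1)-J(k)\big)\quad(k\ge1),\qquad \lambda_0:=\lambda_1,\qquad 0\le\mu<\lambda_0. \tag{6}
$$

The function $J$ is nonincreasing on $k\ge1$ and convex on $k\ge m$. It tends to zero, and $J(m)\le m/2$. Therefore

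$$
0<\lambda_1<\lambda_2=\dots=\lambda_{m-1}<\lambda_m>\lambda_{m+1}\ge\lambda_{m+2}\ge\cdots\to\bar\lambda .
$$

The profile has a single peak, and it converges uniformly to a flat one as $\beta\to0$.

Each part of $J$ has a purpose. The values below $m$ exclude sweeps smaller than $m$. The term with coefficient $2/3$ makes sizes $m$ and $m+1$ compete. The last two terms make it profitable to spread the larger sweeps evenly among the smaller ones, at every distance.

Below, the constant in $O(\varepsilon)$ is absolute. The constant in $O(1)$ may depend on the book, but not on the schedule, its length, or the multiplier $y$.

### 5.2. Sweeps and Pauses

We price time with a multiplier $y\ge0$. For a schedule of length $L$, let

$$
U_y(g):=m\sum_{i=1}^L(x_i-yg_i)-\sum_{i<k}J(k-i)\,x_iz_{i+1}\cdots z_{k-1}x_k .
$$

Mark each level $1,\dots,L$ independently with probability $x_i$. Then $U_0$ is the expectation of a reward $m$ per mark, less a charge $J(d)$ for each distance $d$ between successive marks. Since $D(k)=\bar\lambda k+\beta(m-J(k))$ and $J$ is bounded, Lemma 1 and this description give

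$$
Y(g)=\bar\lambda L+\beta U_0(g)+O(1),\qquad U_y(gg')=U_y(g)+U_y(g')+O(1), \tag{7}
$$

where $gg'$ denotes concatenation.

A sequence that is additive up to a bounded error is linear up to the same error. Hence the supremum of $U_y$ over schedules of length $L$ equals $G(y)L+O(1)$, for a nonincreasing function $G$ with values in $[0,m]$. Define the *deficit*

$$
\Delta_y(g):=G(y)L-U_y(g)\ge-O(1).
$$

We analyze small deficits in three steps: (a) we optimize the pauses for given sweep sizes in $\{m,m+1\}$ (Lemma 2); (b) we optimize the order of those sizes (Lemma 3); (c) we compare arbitrary schedules with the result (Lemma 4). In all three steps, $y\in[\frac14,\frac12]$.

Call a schedule *regular* if it begins and ends with a pause and its sweeps have sizes $m+\sigma_1,\dots,m+\sigma_N$, with $\sigma\in\{0,1\}^N$. For such a schedule, reindex $x$ and $z$ by the pauses $0,\dots,N$. Put

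$$
h:=1/m,\qquad \ell_j:=1+h\sigma_j,\qquad w_j:=1+h-\ell_j,\qquad f(x):=x+y\log(1-x).
$$

Substituting the definition of $J$ gives $-U_y/m=H(\ell,x)$, where

$$
H(\ell,x):=V(\ell,x)-\sum_{j=0}^Nf(x_j),\qquad V(\ell,x):=\sum_{0\le i<k\le N}c_{ik}\,x_iz_{i+1}\cdots z_{k-1}x_k,
$$

$$
c_{ik}:=\varepsilon\psi(\ell_{i+1}+\dots+\ell_k)+\mathbf 1\{k=i+1\}\big(\tfrac23w_k+125h(1+w_k)\big)+\mathbf 1\{k=i+2\}\,125\,w_{k-1}w_k. \tag{8}
$$

We use these formulas for all $\ell\in[1,1+h]^N$. Let $F(\ell):=\min_{x\in[0,1)^{N+1}}H(\ell,x)$, and write $F_p$ and $F_{pr}$ for its partial derivatives. Let $f^*(y):=\max f=1-y+y\log y$.

**Lemma 2** (Optimal Pauses).

*(i) The function $H$ is strongly convex in $x$ with modulus $1/8$. Its minimizer is smooth in $(\ell,y)$ and satisfies $z_j=y+O(\varepsilon)\in[\frac15,\frac35]$. Moreover,*
$$
F=-(N+1)\big(f^*(y)+O(\varepsilon)\big),\qquad F_p=-\tfrac23(1-y)^2+O(\varepsilon).
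$$

*(ii) There are numbers $\delta_d>0$, independent of $N$, $\ell$ and $y$, such that for $p<r$,*
$$
F_{pr}\ge\delta_{r-p},\qquad F_{p-1,r}\le\tfrac14F_{pr},\qquad F_{p,r+1}\le\tfrac14F_{pr},
$$
*whenever the indices are in range.*

Part (ii) is the key estimate. It says that two large sweeps repel each other at every distance, even after all pauses have adjusted to them.

Write $\mathcal F(\sigma):=F(\mathbf 1+h\sigma)$, and let $\bar\sigma$ be the mean of $\sigma$. For $s\in[0,1]$, let $\sigma^s_j:=\lfloor js\rfloor-\lfloor(j-1)s\rfloor$.

**Lemma 3** (Optimal Order of Sweeps). *There is a jointly continuous function $\mathcal E(s,y)$, strictly convex in $s\in[0,1]$, such that*
$$
\mathcal F(\sigma)\ge N\mathcal E(\bar\sigma,y)-O(1)\quad\text{for all }\sigma\in\{0,1\}^N,\qquad \frac1N\mathcal F(\sigma^s_1,\dots,\sigma^s_N)\to\mathcal E(s,y).
$$

Strict convexity means that the trader cannot reproduce an intermediate average size, without loss, by using one pattern for a while and then another.

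For an arbitrary schedule, let $P_t(g):=\#\{i:g_i\ge t\}$.

**Lemma 4** (Arbitrary Schedules). *There is a continuous function $\alpha:[\frac14,\frac12]\to[0,1]$, with $\alpha(\frac14)=0$ and $\alpha(\frac12)=1$, that has the following properties.*

*(i) The regular schedules with $\sigma=\sigma^{\alpha(y)}$ and optimal pauses satisfy $\Delta_y=o(L)$.*

*(ii) For each $t\in(0,\frac15]$ and $\zeta>0$ there is a constant $A$ such that, for every $y\in[\frac14,\frac12]$ and every schedule $g$ of any length $L$,*
$$
\Big|P_t(g)-\frac L{m+\alpha(y)}\Big|\le\zeta L+A\big(|\Delta_y(g)|+1\big).
$$

### 5.3. Optimal Policies

**Theorem 2** (Aperiodic Execution). *Consider the book (6). There are distinct speeds $v_s$, for $s\in[0,1]$, with the following properties.*

*(i) Some efficient sequence at speed $v_s$ has sweep sizes $m+\sigma^s_1,\,m+\sigma^s_2,\dots$*

*(ii) Every efficient sequence at speed $v_s$ satisfies $P_t(g)/n\to1/(m+s)$ for each $t\in(0,\frac15]$.*

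*(iii) If $s$ is irrational, then for every $K$ there is $c>0$ such that every sequence of speed $v_s$ and complexity at most $K$ satisfies $\limsup Y(g)/|g|\le R(v_s)-c$.*

One might hope that a cost-minimizing trader could avoid these patterns. However, a pause at level $i$ uses time in which she could have collected the flow $\kappa$ at level $0$. The price of time therefore rises continuously as the execution advances. Define

$$
y(u):=\frac{\kappa u}{\beta m(1-u)},\qquad I:=\int_0^1(1-u)\big(\bar\lambda+\beta G(y(u))\big)\,du,
$$

and let $[u_-,u_+]\subset(0,1)$ be the interval on which $y(u)\in[\frac14,\frac12]$.

**Theorem 3** (Optimal Policy). *Consider the book (6), and let $X:=C-Q_0-\kappa T$. There is a constant $\tau$ such that the following hold as $X\to\infty$ with $T\ge\tau X$.*

*(i) The optimal value of (4) is $(1+o(1))X^2/(4I)$.*

*(ii) Let $n:=\lfloor X/(2I)\rfloor$. For any policies whose cost is $(1+o(1))X^2/(4I)$, any $t\in(0,\frac15]$, and any $u_-\le u_1<u_2\le u_+$,*
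$$
\frac1n\,\#\{u_1n<i\le u_2n:\ g_i\ge t\}\to\int_{u_1}^{u_2}\frac{du}{m+\alpha(y(u))}.
$$

*(iii) For every $K$ there is $c_K>0$ such that, for all large $X$, every policy whose schedule has complexity at most $K$ costs at least $1+c_K$ times the optimum.*

The example is not calibrated to data. Its peak lies far from the quote, and the losses $c$ and $c_K$ may be very small. It limits what an exact solution can look like, while Theorem 1 limits the long-run volume that can be gained over simple schedules.

## A. Proofs

**Proof of Lemma 1.** Let $j(i)$ be the highest mark strictly below $i$. Equation (3) says that $\gamma q_i=\mathbb E\lambda_{i-j(i)}$. For successive marks $j<k$, the sum of $\lambda_{i-j}/\gamma$ over $j<i\le k$ is $D(k-j)$. ∎

**Proof of Proposition 1.** (i) If $D$ is superadditive, Lemma 1 gives $q_1+\dots+q_p\le D(p)$ for every $p$. So no policy buys more than $\min\{C,\,Q_0+\kappa T+D(p)\}$ at levels up to $p$. The MMZ policy attains this for all $p$ at once.

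If instead $D(j)+D(k)>D(j+k)$, spend all of the time $T$ at level $j$ and end at level $j+k$. Lemma 1 gives $Y>D(j+k)$. Take $C=Q_0+\kappa T+Y$.

(ii) Summation by parts in (3) gives

$$
\gamma q_i=\lambda_1-\sum_{k=1}^{i-1}(\lambda_k-\lambda_{k+1})\,z_{i-k}\cdots z_{i-1}.
$$

By Jensen's inequality,

$$
\sum_{i=k+1}^nz_{i-k}\cdots z_{i-1}\ge(n-k)e^{-\gamma k|g|/(n-k)}.
$$

The coefficients $\lambda_k-\lambda_{k+1}$ are nonnegative and summable, so passing to the limit bounds $R(v)$ by the stated expression. The steady schedules attain it. ∎

**Proof of Theorem 1.** (i) The case $n=0$ is immediate. Otherwise, in Lemma 1 we have $\sum_rd_r=n$ and $\mathbb EM\le1+\gamma T$. The function $M\mapsto M\hat D(n/M)$ is concave and nondecreasing, because $\hat D$ is concave and $\hat D(0)=0$. Hence

$$
Y(g)\le\mathbb E\big[M\hat D(n/M)\big]\le(1+\gamma T)\,\hat D\big(n/(1+\gamma T)\big).
$$

Now use $C\le Q_0+\kappa T+Y(g)$.

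(ii) For the upper bound, take $T=|g|$ in the last display and use the continuity of $\hat D$ on $(0,\infty)$.

For the lower bound, $\hat D(v/\gamma)$ is the supremum of $wD(j)+(1-w)D(k)$ over integers $j,k\ge0$ and weights $w\in[0,1]$ with $wj+(1-w)k=v/\gamma$. Make $\lfloor wN\rfloor$ sweeps of size $j$ and then $N-\lfloor wN\rfloor$ sweeps of size $k$, waiting $1/\gamma$ before each. A sweep of size zero simply prolongs the wait. As $N\to\infty$, these schedules have speed $v$. Keeping only the term of (3) that comes from the preceding pause shows that a sweep of size $k$ yields at least $(1-1/e)D(k)$.

(iii) Apply Proposition 1(ii). A flat profile attains the upper bound. The profile with $\lambda_1=\gamma$ and $\lambda_k=0$ for $k\ge2$ has $\hat D(1)=1$ and $R(\gamma)=\gamma(1-1/e)$. ∎

**Proof of Lemma 2.** All implicit constants in this proof are absolute. Put $\theta:=e^{-b}$, so that $h\le\varepsilon\theta^5$. We may assume that $b\ge1$ and that $b\theta$ is small. On $[1,\infty)$ we have $\psi'=O(b\psi)$ and $\psi''=O(b^2\psi)$.

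(i) By (8), for each $j$,

$$
\sum_{i\le j\le k,\ i<k}(k-i)\,c_{ik}=O(\varepsilon).
$$

Since $V$ is multilinear in $x$, it follows that $V/(N+1)$, each $\partial V/\partial x_j$, and each absolute row sum of $V_{xx}$ are $O(\varepsilon)$ on the unit cube. Also $-f''=y/z^2\ge1/4$. This gives strong convexity.

We have $f'(0)=1-y\ge1/2$, and $f(x)\to-\infty$ as $x\to1$. So the minimizer is interior, and it is smooth by the implicit function theorem. The first-order condition is $1-y/z_j=O(\varepsilon)$, which gives the estimates for $z_j$ and $F$. By the envelope theorem,

$$
F_p=\partial V/\partial\ell_p=-\tfrac23x_{p-1}x_p+O(h+b\theta\varepsilon).
$$

(ii) Evaluate everything at the minimizer. Let $\Gamma:=\operatorname{diag}(y/z_j^2)$, whose diagonal entries lie in $[1,5]$. Implicit differentiation gives

$$
\nabla^2F=V_{\ell\ell}-V_{\ell x}(\Gamma+V_{xx})^{-1}V_{\ell x}^{\top}. \tag{A.1}
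$$

Matrix inequalities and matrix $O(\cdot)$ terms below are entrywise.

*Step 1: a comparison matrix.* Define a symmetric matrix $\omega$ by

$$
\omega_{ii}:=\varepsilon,\qquad\omega_{ik}:=\varepsilon\psi(\ell_{i+1}+\dots+\ell_k)\,z_{i+1}\cdots z_{k-1}\quad(i<k).
$$

It has three properties.

(W1) Enlarging the interval $[i,k]$ by one step multiplies $\omega_{ik}$ by at most $\theta$. Hence the sum of $\omega$ over all intervals that strictly contain $[i,k]$ is $O(\theta\omega_{ik})$.

(W2) If $k-i=d\ge1$, then $\omega_{ik}\ge\varepsilon\psi(2d)5^{-d}$. In particular, $h=O(\theta\omega_{ik})$ whenever $|k-i|\le2$.

(W3) The matrix square satisfies $\omega^2=O(\varepsilon\omega)$.

The first two are immediate. For the third, fix $i\le k$. If $i<j<k$, then

$$
\frac{\omega_{ij}\omega_{jk}}{\omega_{ik}}=\frac{\varepsilon}{z_j}\Big(\frac1{\ell_{i+1}+\dots+\ell_j}+\frac1{\ell_{j+1}+\dots+\ell_k}\Big)^2\le5\varepsilon\Big(\frac1{j-i}+\frac1{k-j}\Big)^2,
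$$

and these terms sum to $O(\varepsilon)$. If $j\le i$, then $\omega_{ij}\omega_{jk}\le\varepsilon\theta^{i-j}\omega_{ik}$. The case $j\ge k$ is symmetric.

*Step 2: derivatives of $V$.* Let $S$ be the $N\times(N+1)$ matrix with entries $S_{pj}:=\mathbf 1\{j\in\{p-1,p\}\}$. Let $B$ have the same support, with $B_{p,p-1}:=\frac23x_p$ and $B_{pp}:=\frac23x_{p-1}$. Then $S/4\le B\le S$. We claim that

$$
\begin{aligned}
V_{xx}&=\omega-\varepsilon\,\mathrm{Id}+O(\theta\omega),\\
V_{\ell x}&=-B+O(b\theta\,S\omega),\\
(V_{\ell\ell})_{pr}&=125\,x_{p-1}z_px_{p+1}\mathbf 1\{r=p+1\}+O(b^2\theta^2\omega_{p,r-1})\qquad(p<r).
\end{aligned} \tag{A.2}
$$

Consider first the $\psi$ part of (8). Its $(i,k)$ term involves $x_j$ only if $j\in[i,k]$, and involves $\ell_p$ only if $[p-1,p]\subset[i,k]$. Since $z_j\ge1/5$, any second derivative of this term is $O(\omega_{ik})$, with one further factor $b$ for each $\ell$-derivative. Now sum over intervals using (W1).

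- The diagonal of $V_{xx}$ is zero. For $i<k$, the interval $[i,k]$ contributes exactly $\omega_{ik}$ to entry $(i,k)$, and larger intervals contribute $O(\theta\omega_{ik})$.
- Entry $(p,j)$ of $V_{\ell x}$ receives $O(b\omega_{p-1,j})=O(b\theta\omega_{pj})$ if $j\ge p$. It receives $O(b\omega_{jp})=O(b\theta\omega_{p-1,j})$ if $j<p$.
- Entry $(p,r)$ of $V_{\ell\ell}$ receives $O(b^2\omega_{p-1,r})=O(b^2\theta^2\omega_{p,r-1})$.

The remaining part of (8) is supported on $k-i\le2$. It and its first $\ell$-derivatives are $O(h)$, except for the derivative $-2/3$, which produces $-B$. Its only nonzero second $\ell$-derivative is the constant $125$. By (W2), all the $O(h)$ contributions fit within the stated errors. This proves (A.2).

*Step 3: the inverse.* By (W3) and the Neumann series,

$$
(\Gamma+V_{xx})^{-1}=\Gamma^{-1}-\Gamma^{-1}V_{xx}\Gamma^{-1}+O(\varepsilon\omega)=\Gamma'-M.
$$

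Here $\Gamma':=\Gamma^{-1}+\varepsilon\Gamma^{-2}$ is diagonal with entries at most $2$, and

$$
M=\Gamma^{-1}\omega\Gamma^{-1}+O\big((\theta+\varepsilon)\omega\big).
$$

For small $\theta$ and $\varepsilon$, we therefore have $\omega/50\le M\le2\omega$. Substituting in (A.1) and using (W3) again,

$$
\nabla^2F=V_{\ell\ell}-B\Gamma'B^\top+BMB^\top+O(b\theta\,S\omega S^\top).
$$

*Step 4: signs.* Fix $p<r$. By (W1), $(S\omega S^\top)_{pr}$ lies between $\omega_{p,r-1}$ and $4\omega_{p,r-1}$. So $(BMB^\top)_{pr}$ lies between $\omega_{p,r-1}/800$ and $8\omega_{p,r-1}$.

If $r\ge p+2$, then $(B\Gamma'B^\top)_{pr}=0$. For $b$ large enough, it follows that

$$
\omega_{p,r-1}/1000\le F_{pr}\le9\,\omega_{p,r-1}. \tag{A.3}
$$

If $r=p+1$, then $(B\Gamma'B^\top)_{pr}\le2$, whereas $125\,x_{p-1}z_px_{p+1}\ge4$. So the lower bound in (A.3) holds in this case too.

The lower bound and (W2) provide the numbers $\delta_d$. The upper bound and (W1) give

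$$
F_{p-1,r},\ F_{p,r+1}\le9\theta\,\omega_{p,r-1}\le9000\,\theta F_{pr}\le F_{pr}/4.\qquad∎
$$

**Proof of Lemma 3.** We use the convex extension theorem for L-convex functions (Murota, 2003, Chapter 7; see also Hajek, 1985), in the following form. Suppose that $\Phi:\mathbb Z^{N+1}\to\mathbb R\cup\{+\infty\}$ satisfies

$$
\Phi(\nu\wedge\nu')+\Phi(\nu\vee\nu')\le\Phi(\nu)+\Phi(\nu'),\qquad\Phi(\nu+\mathbf 1)=\Phi(\nu).
$$

Then $\bar\Phi(\nu):=\int_0^1\Phi(\lfloor\nu+\varphi\mathbf 1\rfloor)\,d\varphi$ is convex on $\mathbb R^{N+1}$.

*Step 1: definition of $\mathcal E$.* Deleting all terms of $V$ that involve a given pause changes $H$ by $O(\varepsilon)$, uniformly in $x$. Doing this at a junction gives

$$
\mathcal F(\sigma\sigma')=\mathcal F(\sigma)+\mathcal F(\sigma')+O(1). \tag{A.4}
$$

Put $\sigma_j^{s,\varphi}:=\lfloor js+\varphi\rfloor-\lfloor(j-1)s+\varphi\rfloor$ and

$$
\mathcal E_N(s,y):=\int_0^1\mathcal F(\sigma^{s,\varphi}_1,\dots,\sigma^{s,\varphi}_N)\,d\varphi.
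$$

This function is jointly continuous. Shifting the sequence translates $\varphi$ modulo one, so (A.4) gives $\mathcal E_{N+N'}=\mathcal E_N+\mathcal E_{N'}+O(1)$. Hence $\mathcal E_N=N\mathcal E+O(1)$ uniformly, for a continuous function $\mathcal E$.

*Step 2: submodularity.* On the set

$$
\mathcal P:=\{\nu\in\mathbb R^{N+1}:\ 0\le\nu_j-\nu_{j-1}\le1\text{ for }1\le j\le N\},
$$

put $\sigma_j:=\nu_j-\nu_{j-1}$. Fix $d\ge2$ and $0\le\eta\le h^2\delta_{d-1}/4$, and define

$$
\Phi(\nu):=F(\mathbf 1+h\sigma)+\Lambda\sum_j\sigma_j(\sigma_j-1)-\eta\sum_{i=0}^{N-d}(\nu_{i+d}-\nu_i)^2.
$$

For $k\ge i+2$, Lemma 2(ii) shows that the mixed derivative of the first term in $\nu_i$ and $\nu_k$ satisfies

$$
h^2\big(F_{ik}+F_{i+1,k+1}-F_{i+1,k}-F_{i,k+1}\big)\le-h^2\delta_{k-i-1}/2,
$$

where terms with an index out of range are omitted. The last term of $\Phi$ adds $2\eta$ when $k-i=d$, and nothing otherwise. For $k=i+1$, the middle term contributes $-2\Lambda$. So for $\Lambda$ large enough, all mixed derivatives of $\Phi$ are nonpositive.

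The set $\mathcal P$ is convex and closed under $\wedge$ and $\vee$. Integrating over the parallelogram with corners $\nu\wedge\nu'$, $\nu$, $\nu'$ and $\nu\vee\nu'$ shows that $\Phi$ is submodular. The $\Lambda$ term vanishes at integer points. Setting $\Phi=+\infty$ outside $\mathcal P$, we conclude that $\bar\Phi$ is convex.

*Step 3: strict convexity.* Let $\rho$ be the piecewise linear interpolation of $k\mapsto k^2$ on the integers. For $N\ge d$, along the line $\nu_j=js$,

$$
\bar\Phi=\mathcal E_N(s,y)-\eta(N-d+1)\rho(ds).
$$

Dividing by $N$ and passing to the limit shows that $\mathcal E(s,y)-\eta\rho(ds)$ is convex in $s$. Take $\eta>0$. Then $\mathcal E(\cdot,y)$ is convex and has a corner at each multiple of $1/d$ in $(0,1)$. Since $d$ is arbitrary, it is strictly convex.

*Step 4: the lower bound.* Repeat $\sigma\in\{0,1\}^N$ periodically. Consider the $N$ windows of length $kN$ that start at its first $N$ positions. Their vectors of partial sums average to $(j\bar\sigma)_{0\le j\le kN}$. Convexity of $\bar\Phi$ with $\eta=0$, followed by (A.4), gives

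$$
\mathcal E_{kN}(\bar\sigma,y)\le k\big(\mathcal F(\sigma)+O(1)\big)+O(N).
$$

Divide by $k$ and let $k\to\infty$.

*Step 5: attainment.* If $s$ is rational, all the sequences $\sigma^{s,\varphi}$ are shifts of one periodic sequence, and the limit follows from (A.4).

If $s$ is irrational, cut $\sigma^s$ into blocks of length $k$. Their phases $jks$ are equidistributed modulo one, and $\mathcal F$ of a block is a step function of its phase. By (A.4), every limit point of $\mathcal F(\sigma^s_1,\dots,\sigma^s_N)/N$ is within $O(1/k)$ of $\mathcal E_k(s,y)/k$. Let $k\to\infty$. ∎

**Proof of Lemma 4.** Define

$$
G^*(y):=\max_{s\in[0,1]}\frac{-m\,\mathcal E(s,y)}{m+s},\qquad\xi(s,y):=m\,\mathcal E(s,y)+(m+s)G^*(y).
$$

The function $\xi$ is continuous and strictly convex in $s$, with minimum zero. It therefore has a unique zero $\alpha(y)$, which is continuous in $y$. By compactness, for each $\zeta>0$ there is $A_\zeta$ such that

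$$
|s-\alpha(y)|\le\zeta+A_\zeta\,\xi(s,y)\quad\text{for all }s,y. \tag{A.5}
$$

Lemma 2(i) gives $G^*(y)=f^*(y)+O(\varepsilon)$. Since $f^*(y)\ge f^*(\frac12)>0.15$, we have $G^*\ge1/8$.

By the same lemma, each partial derivative of $mF(\mathbf 1+h\sigma)+G^*\sum_j\sigma_j$ with respect to $\sigma$ equals

$$
f^*(y)-\tfrac23(1-y)^2+O(\varepsilon).
$$

The main term exceeds $0.02$ at $y=\frac14$ and is below $-0.01$ at $y=\frac12$. So for every $N$ the minimizers in these two cases are $\sigma\equiv0$ and $\sigma\equiv1$. Hence $\alpha(\frac14)=0$ and $\alpha(\frac12)=1$.

Let $\Delta^*(g):=G^*(y)L-U_y(g)$. We transform an arbitrary schedule into a regular one without increasing $\Delta^*$. Along the way we track the smoothed count

$$
\chi_t(g):=\sum_i\min(g_i/t,1),\qquad 0<t\le\tfrac25.
$$

*Step 1: merge nearby pauses.* Suppose that successive pauses sit at levels $i<j$ with $k:=j-i<m$. With the other entries fixed,

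$$
U_0=A_0+A_1z_i+A_2z_j+A_3z_iz_j.
$$

The coefficient $A_1$ is the effect of removing the mark at $i$ when $j$ is marked. Let $l$ be the distance from $i$ down to the preceding mark, with $l=\infty$ and $J(\infty)=0$ if there is none. Then

$$
A_1=-m+J(k)+\mathbb E\big[J(l)-J(l+k)\big]\ge1.
$$

Now move all of the time $g_i+g_j$ to one of the two levels. This preserves the duration and the product $z_iz_j$. Randomize between the two choices so that the mean of $z_j$ is unchanged. In both choices the two $z$-values sum to $1+z_iz_j$, so the mean of $z_i$ rises by $x_ix_j$. Hence one of the choices lowers $\Delta^*$ by at least $x_ix_j$.

The merge changes $\chi_t$ by at most $\min(g_i,g_j,t)/t$, and leaves it unchanged unless $\max(g_i,g_j)\ge t/2$. So the change is at most $8x_ix_j/t^2$. Repeat until all sweeps have size at least $m$.

*Step 2: shorten long sweeps.* Delete the zeros before the first pause and after the last one. Each deletion lowers $\Delta^*$ by $G^*\ge1/8$.

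Next delete a zero from any sweep of size at least $m+2$. In each marking, at most one distance between successive marks changes. It goes from some $k\ge m+2$ to $k-1$, and

$$
J(k-1)-J(k)\le125h+\varepsilon|\psi'(1)|\le1/16.
$$

So this deletion lowers $\Delta^*$ by at least $1/16$. Repeat until the schedule is regular or empty. This step does not change $\chi_t$.

*Step 3: optimize the pauses.* Replace $x$ by the minimizer $x^*$ of Lemma 2. This lowers $\Delta^*$ by at least $\frac m{16}\sum_j(x_j-x_j^*)^2$. A pause shorter than $t$ has $x_j<1/3$, whereas $x^*_j\ge2/5$. So the change in $\chi_t$ is at most a constant times the decrease in $\Delta^*$.

*Step 4: conclusion.* Suppose that the final schedule has $N$ sweeps. It has $\chi_t=N+1$ and length $N(m+\bar\sigma)+1$. By Lemma 3, its value of $\Delta^*$ is at least $N\xi(\bar\sigma,y)-O(1)$. If it has no sweep, take $N=0$, and these statements hold up to $O(1)$.

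In particular, $\Delta^*\ge-O(1)$ for every schedule. By Lemma 3, the schedules in (i) have $\Delta^*=o(L)$. Therefore $G^*=G$ and $\Delta^*=\Delta_y$, which proves (i).

Adding up the decreases in Steps 1–3 gives, for the original schedule,

$$
|\chi_t(g)-N|+|L-N(m+\bar\sigma)|+N\xi(\bar\sigma,y)\le A_t\big(|\Delta_y(g)|+1\big),
$$

where $A_t$ depends only on $t$ and the book. Together with (A.5), this proves (ii) with $\chi_t$ in place of $P_t$, for all $t\le2/5$. Finally, $2\chi_{2t}-\chi_t\le P_t\le\chi_t$, which gives (ii) for $t\le1/5$. ∎

**Proof of Theorem 2.** Given $s$, choose $y$ with $\alpha(y)=s$. The schedules in Lemma 4(i) have pauses between $\log(5/3)$ and $\log5$. So a subsequence of them has a speed $v_s\in(0,\infty)$. By (7), every schedule of length $n$ satisfies

$$
Y(g)=\big(\bar\lambda+\beta G(y)\big)n+\beta my\,|g|-\beta\Delta_y(g)+O(1).
$$

It follows that $R(v_s)=(\bar\lambda+\beta G(y))v_s+\beta my$, and that a sequence of speed $v_s$ is efficient exactly when $\Delta_y=o(n)$. Lemma 4 now gives (i) and (ii). By (ii), the speeds $v_s$ are distinct.

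If (iii) failed, a diagonal argument would give an efficient sequence of complexity at most $K$. Each of its schedules has a periodic piece of length at least $n/K$. Deficits are bounded below and are additive up to $O(1)$, so this piece has deficit $o(n)$.

By Lemma 4(ii), the fraction of the piece's entries that are at least $1/5$ tends to the irrational number $1/(m+s)$. But that fraction is within $o(1)$ of a rational number with denominator at most $K$. This is a contradiction. ∎

**Proof of Theorem 3.** Extend each policy by zeros beyond its final level. The index $n$ below need not be that level.

*Step 1: a lower bound on cost.* The cost equals $\sum_{p\ge0}\big(C-\sum_{i\le p}C_i\big)$, and every term is nonnegative. For $p<n$, the constraints of (4) show that the $p$th term is at least

$$
X_p:=X+\kappa\sum_{i=p+1}^ng_i-\sum_{i=1}^pq_i.
$$

Summing over $p<n$,

$$
\text{cost}\ge nX-W_n(g),\qquad W_n(g):=\sum_{i=1}^n\big((n-i)q_i-\kappa i\,g_i\big). \tag{A.6}
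$$

Cut $1,\dots,n$ into $O(\sqrt n)$ blocks $(p,p']$, each of length at most $\lceil\sqrt n\rceil$. By (7), the sum of $q_i$ over a block $g'$ equals $\bar\lambda(p'-p)+\beta U_0(g')+O(1)$. Also $\kappa p=(n-p)\beta m\,y(p/n)$. Replacing $i$ by $p$ in the weights, we find that the block contributes at most

$$
(n-p)\big(\bar\lambda(p'-p)+\beta U_{y(p/n)}(g')+O(1)\big)
$$

to $W_n$. Since $G$ is bounded and monotone, the resulting Riemann sums converge. Uniformly in $g$,

$$
W_n(g)\le In^2-\beta\sum_{\text{blocks}}(n-p)\,\Delta_{y(p/n)}(g')+o(n^2). \tag{A.7}
$$

For the reverse bound, replace $i$ by $p'$ instead. Fill the last block with zeros, and every other block with a schedule whose deficit at $y(p'/n)$ is $O(1)$. Together with (A.7), this shows that

$$
\Psi_n:=\max_gW_n(g)=In^2+o(n^2).
$$

The maximum exists because $\kappa>0$ and the $q_i$ are bounded. Taking $n=\lfloor X/(2I)\rfloor$ in (A.6) gives the lower bound in (i).

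*Step 2: a matching policy.* Let $g$ maximize $W_n$ for this $n$. We have

$$
\sum_i(n-i)q_i=\sum_{p<n}Y(g_1,\dots,g_p).
$$

The quantity $D(j)+D(k)-D(j+k)$ is bounded. So by Lemma 1, each summand on the right is affine in $x_i$ with slope $O(1)$. If $g_i>0$, the first-order condition therefore gives $\kappa i\le O(n)e^{-g_i}$. Taking logarithms and summing gives $|g|=O(n)$. Choose $\tau$ so that $|g|\le\tau X$.

Extending $g$ by zeros, or truncating it, shows that $\Psi_{n+k}\ge\Psi_n+kY(g)$ for every integer $k>-n$. Take $k=\pm\lfloor\zeta n\rfloor$, let $n\to\infty$, and then let $\zeta\to0$. This gives

$$
Y(g)=2In+o(n)=X+o(n).
$$

Now wait $T-|g|$ at level $0$, follow $g$, and continue without pauses. Buy everything available until the order is complete. The cost is $\sum_{p\ge0}X_p^+$.

The sequence $X_p$ is decreasing, and $X_n=o(n)$. So $X_p^+\le X_p+o(n)$ uniformly for $p<n$. Beyond $n$, the sequence falls by at least $\lambda_1>0$ per level, so those terms contribute $o(n^2)$. The cost is thus at most $nX-\Psi_n+o(n^2)$. This proves (i).

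*Step 3: the structure of nearly optimal policies.* For the policies in (ii), inequalities (A.6) and (A.7) give

$$
\sum_{\text{blocks}}(n-p)\,\Delta_{y(p/n)}(g')\le o(n^2).
$$

There are $O(\sqrt n)$ blocks, each deficit is at least $-O(1)$, and $u_+<1$. Hence the absolute deficits of the blocks with $p\le u_+n$ sum to $o(n)$. Apply Lemma 4(ii) to the blocks inside $(u_1n,u_2n]$ and sum. Letting $n\to\infty$ and then $\zeta\to0$ proves (ii).

If (iii) failed, there would be asymptotically optimal policies of complexity at most $K$. Along a subsequence, the rescaled endpoints of their pieces converge. So does the fraction of entries that are at least $t$ in one period of each piece. The integrand in (ii) would then agree almost everywhere with a step function on $[u_-,u_+]$. But it is continuous, and it takes the different values $1/m$ and $1/(m+1)$ at the two endpoints. This is a contradiction. ∎
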